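# NEAREST NEIGHBOR AND KERNEL SAMPLES FROM A CONDITIONAL DISTRIBUTION: EXACT MINIMAX THEOREMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From $n$ iid copies of $(X,Z)$ we wish to produce $k$ values whose joint law is close, in total variation, to that of an iid sample from the conditional distribution of $Z$ at $X=x_0$. We compare the responses of the $k$ nearest neighbors of $x_0$ with all randomized procedures. The covariate lies in any separable metric space, and its distance $Y$ from $x_0$ has a continuous cdf.

Suppose first that the only assumption is a bound, nondecreasing in $y$, on the discrepancy between the law of $Z$ given $Y=y$ and the target. If the discrepancy is total variation, or relative error with a bound at most one, nearest neighbors are exactly minimax for all $k\le n$. For any strictly convex $\phi$–divergence, such as Hellinger's, and $0<\epsilon\le1$, nearest neighbors from $(1+\epsilon)n$ observations do as well as any procedure based on $n>k$ observations, up to $2\exp(-\epsilon^2k/24)$.

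Suppose next that the cdf of $Y$ and the bound on the relative error behave like powers of $y$, and that the conditional densities on $[0,1]^q$ are bounded below and Hölder of order $\gamma\ne q/2$. We find the limit of the minimax error. Nearest neighbors attain it if $\gamma<q/2$. If $\gamma>q/2$ they do not, and it is attained by a kernel thinning whose formal retention probabilities leave $[0,1]$.

## 1. Introduction

Suppose that $(X_1,Z_1),\dots,(X_n,Z_n)$ are independent copies of $(X,Z)$, and that we are interested in the conditional distribution $G_0$ of $Z$ at a point $X=x_0$ where no observation falls. Nearest neighbor (NN) methods treat the responses of the $k$ observations closest to $x_0$ as if they were a sample from $G_0$. We ask whether any other use of the data gives a better imitation of such a sample.

The NN responses are the induced order statistics studied by Bhattacharya (1974). Bhattacharya and Gangopadhyay (1990) coupled them with an iid sample from $G_0$ to obtain Bahadur representations of conditional quantiles, and proposed linear combinations over $k$ as a means of improvement. Kaufmann and Reiss (1992) described the joint law of the NN responses. For $X$ in $R^d$, its distance from $G_0^k$ is $O(k^{1/2}(k/n)^{2/d})$ under the second order conditions of Falk, Hüsler and Reiss (2010, Theorem 3.5.2). Bugni, Canay and Kim (2026) obtain $O(k^{1/2}(k/n)^{1/d})$ under quadratic mean differentiability, and use it to carry tests, quantile intervals and prediction sets over from the iid case. These results bound the error of one procedure, and do not compare it with others. In estimation and classification, equal weights on $k$ neighbors are known to be inefficient [Sacks and Ylvisaker (1978), Samworth (2012)], and one might expect the same here.

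We prove that when only a modulus of continuity at $x_0$ is assumed, the NN sample is optimal among all procedures. For two types of modulus this holds exactly, in every finite sample (Theorem N1). For every strictly convex divergence it holds up to a factor $1+\epsilon$ in $n$ and an exponentially small term (Theorem N2). The same method determines the minimax error for bounded, convex, symmetric smoothness classes (Theorem S). We then ask how much smoothness in the response is needed to beat the NN sample. Under the conditions of Section 3 the threshold is half the dimension of $Z$, and we find the limiting minimax error on both sides of it (Theorems N3 and K1). Theorem K2 gives the limit for a smooth scalar response when the bias has an expansion with unknown coefficients.

Our criterion is the deficiency of Le Cam (1964). Axelrod et al. (2022) use it for the enlargement of an iid sample, and Block and Polyanskiy (2023) study optimal rejection sampling of one value with a known likelihood ratio. The duality between weights and least favorable functions that we use is modeled on Sacks and Ylvisaker (1978) and Donoho (1994). For scalar observations, smoothness $1/2$ is also the threshold for Gaussian approximation of density estimation [Nussbaum (1996), Brown and Zhang (1998)]. We do not use that approximation.

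## 2. The Main Results

Let $X$ have law $\mu$ on a separable metric space $(\mathcal X,\rho)$, and let $Z$ take values in $R^q$. Throughout the paper, the cdf $F$ of $Y=\rho(X,x_0)$ is assumed continuous. Write $G(\cdot|x)$ for the conditional law of $Z$ given $X=x$, and $G_0=G(\cdot|x_0)$. Following [3], write $G^*(\cdot|y)$ for the conditional law of $Z$ given $Y=y$. Let $Y_{n1}<\dots<Y_{nn}$ be the ordered distances and $Z_{n1},\dots,Z_{nn}$ the corresponding responses.

The law $\mu$ is fixed, and a *model* $\mathcal G$ is a set of kernels $G$. A *sampler* $S$ is any randomized function of the data with values in $(R^q)^k$. It may depend on $\mu$ and $\mathcal G$, and its values need not be observed responses. With $\|P-Q\|=\sup_B|P(B)-Q(B)|$, the minimax error is

$$\delta_{n,k}=\inf_S\ \sup_{G\in\mathcal G}\ \|\mathcal L_G(S)-G_0^k\| .$$

The *NN sampler* returns $Z_{n1},\dots,Z_{nk}$ in uniformly random order. Its maximal error over $\mathcal G$ is denoted by $\delta^{NN}_{n,k}$.

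Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(0)=0$.

**Theorem N1.** *Let $\omega\le1$ and $1\le k\le n$.*

*(a) Let $\mathcal G$ consist of all $G$ with $|G^*(B|y)-G_0(B)|\le\omega(y)G_0(B)$ for all $y$ and all Borel sets $B$. Then*

$$\delta_{n,k}=\delta^{NN}_{n,k}=\|\mathcal L(W_1+\dots+W_k)-\mathrm{Bin}(k,\tfrac12)\|,$$

*where, given the distances, the $W_i$ are independent Bernoulli variables with means $\{1+\omega(Y_{ni})\}/2$.*

*(b) Let $\mathcal G$ consist of all $G$ with $\|G^*(\cdot|y)-G_0\|\le\omega(y)$ for all $y$. Then*

$$\delta_{n,k}=\delta^{NN}_{n,k}=1-E\prod_{i=1}^k\{1-\omega(Y_{ni})\}.$$

Next let $\phi:(0,\infty)\to R$ be strictly convex with $\phi(1)=0$. Put $\phi(0)=\phi(0+)$ and $\phi'(\infty)=\lim_{r\to\infty}\phi(r)/r$. If $P=P_a+P_s$ is the Lebesgue decomposition of $P$ with respect to $Q$, the $\phi$–divergence is

$$I(P,Q)=\int\phi(dP_a/dQ)\,dQ+\phi'(\infty)P_s(R^q),\qquad \infty\cdot0=0 .$$

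The squared Hellinger, Kullback–Leibler and chi–square divergences are examples.

Let $\bar G_u$ be the law of $Z$ given $F(Y)\le u$, and put

$$D_k(u)=\sup_{G\in\mathcal G}\|\bar G_u^k-G_0^k\| .$$

For $k<n$, the variable $U=F(Y_{n,k+1})$ has the $\mathrm{Beta}(k+1,n-k)$ distribution.

**Theorem N2.** *Let $\mathcal G$ consist of all $G$ with $I(G^*(\cdot|y),G_0)\le\omega(y)$ for all $y$, and let $1\le k<n$. Then $D_k$ is nondecreasing, and*

$$\sup_{0<u\le1}P(U\ge u)D_k(u)\ \le\ \delta_{n,k}\ \le\ \delta^{NN}_{n,k}\ \le\ E\,D_k(U).\tag{1}$$

*Consequently, for $0<\epsilon\le1$ and $n'\ge(1+\epsilon)n$,*

$$\delta^{NN}_{n',k}\le\delta_{n,k}+2\exp(-\epsilon^2k/24).\tag{2}$$

The third result concerns smoothness assumptions that are not expressed through a distance. Let $\mathcal F=-\mathcal F$ be a nonempty convex set of measurable functions $f:\mathcal X\to[-1,1]$ with $f(x_0)=0$. Define

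$$b(u)=\min\Big\{\sup_{f\in\mathcal F}u^{-1}\!\int f\tau\,d\mu:\ 0\le\tau\le1,\ \int\tau\,d\mu=u\Big\},$$

$$\Psi_k(b)=\|\mathrm{Bin}(k,\tfrac{1+b}2)-\mathrm{Bin}(k,\tfrac12)\|,\qquad0\le b\le1 .$$

**Theorem S.** *Let $\mathcal G$ consist of all kernels $G(dz|x)=\{1+f_z(x)\}G_0(dz)$ with $f_z(x)$ jointly measurable and $f_z\in\mathcal F$ for every $z$. Then for $1\le k<n$ and $0<u\le1$,*

$$\Psi_k(b(u))-P[\mathrm{Bin}(n,u)>k]\ \le\ \delta_{n,k}\ \le\ \Psi_k(b(u))+P[\mathrm{Bin}(n,u)<k].$$

*The upper bound is achieved by retaining each observation with probability $\tau(X_i)$, where $\tau$ attains $b(u)$.*

**Remarks.**

1. The NN sampler uses none of $\mu$, $\phi$ and $\omega$, while its competitors may use all three. The constants in (2) are absolute. The lower bounds in Theorems N1 and N2 use only kernels that depend on $x$ through $\rho(x,x_0)$. Hence Theorem N1 and (2) also hold if the bound $\omega(\rho(x,x_0))$ is imposed on each $G(\cdot|x)$.

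2. In Theorem S, the binomial terms are exponentially small in $\epsilon^2k$ if one takes $u=(1-\epsilon)k/n$ on the left and $u=(1+\epsilon)k/n$ on the right.

3. For $q=1$, the proof of Theorem N1(a) shows that the error of the NN sampler is attained on the event that a certain order statistic exceeds the median of $G_0$. Thus the worst error over all uses of the NN sample already occurs in a one–sided confidence bound for the conditional median.

4. For $\phi(r)=(\sqrt r-1)^2$ we have $\|P-Q\|^2\le I(P,Q)\le2\|P-Q\|$, and $I$ is subadditive over products. Put $\Omega=\sum_{i\le k}\omega(Y_{ni})$. With Theorem N1(b), this gives
$$1-Ee^{-\Omega/2}\le\delta_{n,k}\le E\min(1,\Omega^{1/2}).$$
If $\omega(y)=L^2y^2$ and $F(y)\sim cy^d$ at zero, then $\delta_{n,k}\to0$ exactly when $k=o(n^{2/(d+2)})$. So no sampler improves on the growth condition of [6] uniformly over this model.

## 3. Limits of the Minimax Error for Smooth Responses

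The models of Section 2 put no restriction on $G_0$. We now impose the following conditions, in which $c,d,s,L,\gamma>0$, $B>1$ and a finite set $\mathcal R\subset(0,s)$ are fixed.

1. $F(y)\sim cy^d$ as $y\downarrow0$.

2. $G_0$ and all $G^*(\cdot|y)$ have densities $g_0$ and $g^*(\cdot|y)$ on $[0,1]^q$, which are at least $1/B$ and have Hölder norm $\|\cdot\|_\gamma\le B$.

3. There are measurable functions $\beta_r$ with $|\beta_r|\le B$ such that, for all $y$ and $z$,
$$\Big|g^*(z|y)-g_0(z)-\sum_{r\in\mathcal R}\beta_r(z)y^r\Big|\le Ly^sg_0(z).$$

The Hölder norm is the sum of the sup norms of the derivatives of order less than $\gamma$ and the Hölder constants of the highest of these. The model $\mathcal G$ consists of all $G$ satisfying conditions 2 and 3. Put $\alpha=s/d$, and let $k=k_n$ satisfy

$$L\sqrt k\,\{k/(cn)\}^\alpha\to t\in(0,\infty).\tag{3}$$

Write $\Psi(x)=2\Phi(x/2)-1$, where $\Phi$ is the standard normal cdf. By the central limit theorem, $\Psi_k(b_k)\to\Psi(x)$ whenever $\sqrt k\,b_k\to x$.

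**Theorem N3.** *Assume conditions 1–3 with $\mathcal R=\emptyset$, and (3). For every $\gamma$,*

$$\delta^{NN}_{n,k}\to\Psi\big(t/(1+\alpha)\big).$$

*If $\gamma<q/2$, then $\delta_{n,k}$ has the same limit.*

**Theorem K1.** *Under the same assumptions, if $\gamma>q/2$, then*

$$\delta_{n,k}\to\Psi(\kappa t),\qquad\kappa=\frac1{1+2\alpha}\Big(\frac{2+2\alpha}{1+2\alpha}\Big)^\alpha<\frac1{1+\alpha}.$$

**Theorem K2.** *Assume conditions 1–3 with any finite $\mathcal R$, and (3). If $q=1$ and $\gamma>1/2$, then $\delta_{n,k}\to\Psi(\kappa t)$, where, with integrals over $(0,\infty)$,*

$$\kappa=\min\Big\{\int|\tau(v)|v^\alpha dv:\ \int\tau=1,\ \int\tau^2\le1,\ \int\tau(v)v^{r/d}dv=0\ \ (r\in\mathcal R)\Big\}.\tag{4}$$

**Remarks.**

1. Measure the efficiency of the NN sampler by the ratio of sample sizes that give the same limiting error for the same $k$. For $\mathcal R=\emptyset$ it equals $1$ if $\gamma<q/2$. If $\gamma>q/2$ it equals
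$$2\{(1+\alpha)/(1+2\alpha)\}^{1+1/\alpha}\in(2/e,1).$$
For $d=1$ and $s=2$ this is about $0.93$, the classical efficiency of the uniform kernel.

2. Lemma 3 of [3] gives an expansion of the form in condition 3, for $z$ near a quantile, with $d=1$, $\mathcal R=\{2\}$ and $s=3$. If conditions 1–3 hold with these values, $q=1$ and $\gamma>1/2$, Theorem K2 shows that the quadratic bias can be removed from the whole sample. The critical order of $k$ is then $n^{6/7}$. The sampler in Theorem K2 uses $F$, while the one in Theorem K1 uses $F$ only through $c$ and $d$.

3. We do not determine the limit when $\gamma=q/2$. For $\mathcal R\ne\emptyset$ we treat only $q=1$ and $\gamma>1/2$.

## 4. Proofs of Theorems N1, N2 and S: Preliminary Lemmas

Let $P_x$, $x\in\mathcal X$, be a measurable family of laws on a set $\{1,\dots,m\}$ of *types*. A *spread* of this family is a kernel $G(\cdot|x)=\sum_aP_x(a)\,\mathrm{Unif}(C_a)$, where $C_1,\dots,C_m$ are disjoint subsets of $[0,1]^q$ of positive volume. Spreading preserves relative errors, total variation and $\phi$–divergences.

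Write $\preceq$ for stochastic order. A set $A\subset\{1,\dots,m\}^k$ is *increasing* if its indicator is nondecreasing in each coordinate. The first lemma is an invariance argument of the Hunt–Stein kind: a random spread hides the types, so that a sampler can only select observations by their covariates.

**Lemma 1.** *Let $\eta:\mathcal X\to R$ be measurable, and suppose that $P_x\preceq P_{x'}$ whenever $\eta(x)\le\eta(x')$. Let $\mathcal G$ contain all spreads of $(P_x)$. Given the covariates, let $T_i\sim P_{X_i}$ independently, and let $T^*$ list the types of the $k$ observations with the smallest $\eta(X_i)$. Then for every symmetric increasing set $A$,*

$$\delta_{n,k}\ge P(T^*\in A)-P_{x_0}^k(A).$$

*Proof.* Take $J$ large and divide $[0,1]^q$ into $J^2$ cells of equal volume. Choose disjoint sets $C_1,\dots,C_m$, each a union of $J$ cells, uniformly at random. Let $Z_i$ be uniform on $C_{T_i}$.

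Let $A_C$ be the set of $k$–tuples which have a point outside $\bigcup C_a$, or two points in one cell, or a vector of types in $A$. For every choice of the $C_a$,

$$G_0^k(A_C)\le P_{x_0}^k(A)+k^2/J.\tag{5}$$

Fix a sampler $S$. Given the data, all cells containing no response have the same probability of belonging to $\bigcup C_a$, and it is at most $mJ/(J^2-n)$. Hence

$$P(S\notin A_C)\le P(H)+kmJ/(J^2-n).$$

Here $H$ is the event that the coordinates of $S$ lie in $k$ distinct occupied cells and that $(T_{i_1},\dots,T_{i_k})\notin A$, where $i_l$ is the smallest index of a response in the cell of $S_l$.

The event $H$ depends only on the covariates, types, responses and $S$. Given the covariates and types, the responses occupy distinct cells with probability at least $1-n^2/J$. Conditionally on this, they are uniformly distributed over all such configurations, because the choice of the $C_a$ is invariant under permutations of the cells.

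At a cost of $n^2/J$ we may therefore compute $P(H)$ as if the responses were independent of the covariates and types. Given the covariates, the indices $i_1,\dots,i_k$ are then independent of the types. The $l$th smallest of $\eta(X_{i_1}),\dots,\eta(X_{i_k})$ is at least the $l$th smallest of all the $\eta(X_i)$. Since $A$ is symmetric and increasing, it follows that

$$P(H)\le P(T^*\notin A)+n^2/J .$$

Together with (5), this shows that the average over the $C_a$ of $P_G(S\in A_C)-G_0^k(A_C)$ is at least $P(T^*\in A)-P_{x_0}^k(A)-O(1/J)$. Let $J\to\infty$. □

The second lemma supplies stochastically ordered families inside divergence balls.

**Lemma 2.** *Let $P_0$ be a law on $\{1,\dots,m\}$ with $P_0(a)>0$ for $a<m$. If $P_0(m)=0$, assume $\phi'(\infty)<\infty$. Let $h(1)<\dots<h(m)$. For each $w\ge0$, the function $\langle h,P\rangle=\sum h(a)P(a)$ has a unique maximizer $P_{[w]}$ on $\mathcal C(w)=\{P:I(P,P_0)\le w\}$. Moreover $P_0=P_{[0]}\preceq P_{[w]}\preceq P_{[w']}$ for $w\le w'$.*

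*Proof.* Write $I(P,P_0)=\sum_a\phi_a(P(a))$. Here $\phi_a(r)=P_0(a)\phi(r/P_0(a))$, or $\phi_a(r)=r\phi'(\infty)$ if $P_0(a)=0$, and we set $\phi_a(r)=\infty$ for $r<0$.

On the simplex, $I(\cdot,P_0)$ is lower semicontinuous, and it is finite on the relative interior. It is strictly convex where finite, since at most one $\phi_a$ is linear. It is nonnegative and vanishes only at $P_0$. In particular $\mathcal C(w)$ is compact and convex, so maximizers exist.

Every maximizer $P$ is either the point mass at $m$, or minimizes $I(\cdot,P_0)-\beta\langle h,\cdot\rangle$ over the simplex for some $\beta\ge0$. For $w=0$, take $\beta=0$. For $w>0$ this is the Lagrange multiplier theorem, which applies because $I(P_0,P_0)<w$; the point mass corresponds to a zero multiplier. In the second case there is a constant $\lambda$ such that $\beta h(a)-\lambda$ is a subgradient of $\phi_a$ at $P(a)$ for every $a$.

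Consider two such triples $(P,\beta,\lambda)$ and $(P',\beta',\lambda')$. If $\beta=\beta'$, strict convexity gives $P=P'$. If $\beta<\beta'$, monotonicity of subgradients gives

$$\{(\beta'-\beta)h(a)-\lambda'+\lambda\}\{P'(a)-P(a)\}\ge0\qquad\text{for all }a .$$

The first factor is strictly increasing in $a$. So for some $a_0$ we have $P'(a)\le P(a)$ when $a<a_0$, and $P'(a)\ge P(a)$ when $a>a_0$. This implies $P\preceq P'$.

The point mass at $m$ dominates every law. Thus any two maximizers, for any values of $w$, are comparable in stochastic order. Since $h$ is strictly increasing, their order is that of the values $\langle h,P\rangle$, and equal values imply equal laws. The maximum value is nondecreasing in $w$, and the lemma follows. □

## 5. Proofs of Theorems N1 and S

*Proof of Theorem N1.* (a) Let $G\in\mathcal G$. Choose a jointly measurable density $\ell(y,z)$ of $G^*(\cdot|y)$ with respect to $G_0$ such that $|\ell(y,z)-1|\le\omega(y)$. Let $Y'_1,\dots,Y'_k$ be the $k$ smallest distances in random order, and let $E'$ denote expectation over them alone. Given the distances, the $Z_{ni}$ are independent with laws $G^*(\cdot|Y_{ni})$ [2]. So the NN sample has density $E'\prod_i\ell(Y_i',z_i)$ with respect to $G_0^k$.

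Let $\zeta_1,\dots,\zeta_k$ have law $G_0$ and let $\sigma_1,\dots,\sigma_k$ be fair signs, all independent. Put

$$\Gamma_j=E'\Big[\prod_{i\le j}\{1+\omega(Y_i')\sigma_i\}\prod_{i>j}\ell(Y_i',\zeta_i)\Big],\qquad0\le j\le k .$$

Fix the $\zeta_i$ and $\sigma_i$ with $i\ne j$, and let $V\ge0$ be the product of the factors other than the $j$th. Then

$$\Gamma_{j-1}=E'V+E'[V\{\ell(Y_j',\zeta_j)-1\}],\qquad\Gamma_j=E'V+\sigma_jE'[V\omega(Y_j')].$$

The last term of $\Gamma_{j-1}$ has mean zero over $\zeta_j$, and its absolute value is at most $E'[V\omega(Y_j')]$. Among mean zero variables with a given bound, the symmetric two–point variable maximizes the expectation of every convex function. Hence $E|\Gamma_{j-1}-1|\le E|\Gamma_j-1|$. The error of the NN sampler is therefore

$$\tfrac12E|\Gamma_0-1|\le\tfrac12E|\Gamma_k-1| .$$

Now $\Gamma_k$ is the density, with respect to fair signs, of the variables $2W_i-1$ in random order. It is symmetric in the signs, so $\frac12E|\Gamma_k-1|$ equals the distance stated in the theorem. It is also nondecreasing in each sign. Hence the set $A=\{\Gamma_k>1\}$, on which that distance is attained, is symmetric and increasing.

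Apply Lemma 1 with this $A$, two types, $\eta(x)=\rho(x,x_0)$ and $P_x(2)=\{1+\omega(\eta(x))\}/2$. It gives the matching lower bound for $\delta_{n,k}$.

(b) For the upper bound, couple each $Z_{ni}$ maximally with a variable of law $G_0$, independently given the distances. For the lower bound, apply Lemma 1 with two types, the same $\eta$, $P_x(2)=\omega(\eta(x))$, and $A$ the set of vectors having a coordinate equal to $2$. □

The argument in (a), with $\ell$ and $\omega$ not depending on $y$, also proves that

$$|dQ/dG_0-1|\le b\le1\quad\text{implies}\quad\|Q^k-G_0^k\|\le\Psi_k(b).\tag{6}$$

*Proof of Theorem S.* The admissible $\tau$ form a weakly compact convex subset of $L_2(\mu)$, so the minimum defining $b(u)$ is attained. Retain each observation with probability $\tau(X_i)$. The number retained is $\mathrm{Bin}(n,u)$. Given this number, the retained responses are iid with density $1+u^{-1}\int f_z\tau\,d\mu$ with respect to $G_0$. Return the first $k$ of them, if there are enough. Since $\mathcal F$ is symmetric, (6) gives the upper bound.

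Let $H_f^{-1}$ be the quantile function of $f(X)$. The minimax theorem for a bilinear function on convex sets, one of which is compact [Sion (1958)], gives

$$b(u)=\sup_{f\in\mathcal F}b_f(u),\qquad b_f(u)=u^{-1}\int_0^uH_f^{-1}(v)\,dv .$$

Apply Lemma 1 with two types, $\eta=f$ and $P_x(2)=\{1+f(x)\}/2$. Take for $A$ the upper tail event, for the number of twos, on which $\Psi_k(b(u))$ is attained.

Represent $f(X_i)$ as $H_f^{-1}(V_i)$ with $V_i$ iid uniform, and let $U'$ be the $(k+1)$th smallest $V_i$. Given $U'$, the number of twos in $T^*$ is $\mathrm{Bin}(k,\{1+b_f(U')\}/2)$. The function $b_f$ is nondecreasing, and $P(U'<u)=P[\mathrm{Bin}(n,u)>k]$. Letting $b_f(u)$ tend to $b(u)$ proves the lower bound. □

## 6. Proof of Theorem N2

Given $U=u$, the NN sample has law $\bar G_u^k$ [Kaufmann and Reiss (1992)]. This gives the upper bound in (1). The measurability of $D_k$ follows from its monotonicity, which is proved below.

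For the lower bound, fix $u\in(0,1]$, $G\in\mathcal G$ and $\epsilon>0$. By martingale convergence there is a finite partition of $R^q$ such that the induced laws $\bar P$ and $P_0$ of $\bar G_u$ and $G_0$ satisfy

$$\|\bar P^k-P_0^k\|\ge\|\bar G_u^k-G_0^k\|-\epsilon .$$

Merge the $P_0$–null cells into one, and discard it if it is also $\bar P$–null. This does not change the left side. If the merged cell remains, then $\phi'(\infty)<\infty$, because $\omega$ is finite.

Number the cells $1,\dots,m$ so that $\bar P(a)/P_0(a)$ is nondecreasing. Let $A$ consist of the vectors that contain the $P_0$–null cell, together with the other vectors for which $\prod_i\bar P(a_i)/P_0(a_i)>1$. Then $A$ is symmetric and increasing, and

$$\bar P^k(A)-P_0^k(A)=\|\bar P^k-P_0^k\| .$$

Let $\mathcal C$ be the set of averages $E[P_Y\mid F(Y)\le u]$ of measurable families with $P_y\in\mathcal C(\omega(y))$. These families form a bounded closed convex subset of an $L_2$ space, which is weakly compact. So $\mathcal C$ is compact and convex. It contains $\bar P$, because grouping does not increase a $\phi$–divergence.

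Let $Q$ maximize $Q^k(A)+(\epsilon/m)\sum_aaQ(a)$ over $\mathcal C$. Then $Q^k(A)\ge\bar P^k(A)-\epsilon$. The gradient of the objective at $Q$ is

$$h(a)=k\,Q^{k-1}\{(a_2,\dots,a_k):(a,a_2,\dots,a_k)\in A\}+\epsilon a/m,$$

which is strictly increasing in $a$. Since $\mathcal C$ is convex, $Q$ also maximizes $\langle h,\cdot\rangle$ over $\mathcal C$.

This linear problem is solved separately for each $y$. By Lemma 2 its only solution, up to null sets, is the monotone family $P_{[\omega(y)]}$. Therefore $Q=Q_u$, where

$$Q_v=E[P_{[\omega(Y)]}\mid F(Y)\le v].$$

By Lemma 2 again, $P_0\preceq Q_v\preceq Q_{v'}$ for $v\le v'$. Hence $Q_v^k(A)-P_0^k(A)$ is nonnegative for all $v$, and

$$Q_v^k(A)-P_0^k(A)\ge\|\bar G_u^k-G_0^k\|-2\epsilon\qquad\text{for }v\ge u.\tag{7}$$

Every spread of the family $P_x=P_{[\omega(\rho(x,x_0))]}$ belongs to $\mathcal G$. Since $G$ and $\epsilon$ are arbitrary, (7) shows that $D_k(v)\ge D_k(u)$ for $v\ge u$. Lemma 1 and (7) give

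$$\delta_{n,k}\ge E\,Q_U^k(A)-P_0^k(A)\ge P(U\ge u)\{\|\bar G_u^k-G_0^k\|-2\epsilon\}.$$

This proves (1).

To obtain (2), take $u=k/\{(1+\epsilon/2)n\}$ and apply (1) for both $n$ and $n'$:

$$\delta^{NN}_{n',k}\le D_k(u)+P[\mathrm{Bin}(n',u)\le k],\qquad D_k(u)\le\delta_{n,k}+P[\mathrm{Bin}(n,u)>k].$$

By Chernoff's bounds, the two probabilities are at most

$$\exp\{-(n'u-k)^2/(2n'u)\}\le e^{-\epsilon^2k/24}\quad\text{and}\quad\exp\{-(k-nu)^2/(2k)\}\le e^{-\epsilon^2k/18},$$

respectively. □

## 7. Proofs of Theorems N3, K1 and K2: Preliminary Lemmas

If $m$ points are retained independently with probabilities $\tau_1,\dots,\tau_m$, the number retained has generating function

$$\prod_{i=1}^m(1-\tau_i+\tau_ix)=\sum_{l=0}^mp_lx^l.\tag{8}$$

We shall use (8) with arbitrary real $\tau_i$. The $p_l$ still sum to one, but some may be negative. *Signed thinning* draws a number $N\in\{0,\dots,m\}$ with probabilities proportional to $p_l^+$.

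Formal thinning outside $[0,1]$ is familiar from the extrapolation formula of Good and Toulmin (1956), and our aim resembles that of a Bernoulli factory [Keane and O'Brien (1994)]. The next lemma shows that the formal operation can be carried out almost exactly as soon as its formal variance is a positive fraction of the number of points.

**Lemma 3.** *Let $\tau_1,\dots,\tau_m$ be the points of a Poisson process on $[-A,A]$ whose intensity $\Lambda$ has total mass $\lambda$. Suppose that $\int\tau(1-\tau)\,d\Lambda\ge2\eta\lambda$ with $\eta>0$. Then*

$$\Big\|\mathcal L(N)-\mathrm{Poisson}\Big(\int\tau\,d\Lambda\Big)\Big\|\le Ce^{-\lambda/C},$$

*where $C$ depends only on $A$ and $\eta$.*

*Proof.* We may assume that $\lambda$ is large. The expectation of (8) is $\exp\{(x-1)\int\tau\,d\Lambda\}$, so the $Ep_l$ are the stated Poisson probabilities. The normalized positive part of $(p_l)$ is at $\ell_1$ distance $2\sum p_l^-$ from $(p_l)$. It therefore suffices to bound $E\sum p_l^-$. We use the identity

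$$|1-\tau+\tau e^{i\theta}|^2=1-2\tau(1-\tau)(1-\cos\theta),\tag{9}$$

which holds for all real $\tau$.

Let $H$ be the event that $\lambda/2\le m\le2\lambda$ and $\sum\tau_i(1-\tau_i)\ge\eta\lambda$. By Bernstein's inequality, $P(H^c)\le Ce^{-\lambda/C}$. Parseval's identity and (9) give

$$E\sum p_l^2=\frac1{2\pi}\int_{-\pi}^\pi\exp\Big\{-2(1-\cos\theta)\int\tau(1-\tau)\,d\Lambda\Big\}d\theta\le1 .$$

By the Cauchy–Schwarz inequality, $E[1_{H^c}\sum|p_l|]\le\{E(m+1)1_{H^c}\}^{1/2}$, which is exponentially small in $\lambda$.

Now fix a configuration in $H$. For small real $\zeta$ put

$$\chi(\zeta)=\sum_i\log(1-\tau_i+\tau_ie^\zeta),\qquad\tau_i(\zeta)=\frac{\tau_ie^\zeta}{1-\tau_i+\tau_ie^\zeta}.$$

Then $\chi'=\sum\tau_i(\zeta)$ and $\chi''=\sum\tau_i(\zeta)\{1-\tau_i(\zeta)\}$. There is $\zeta_0=\zeta_0(A,\eta)>0$ such that $|\tau_i(\zeta)|\le2A$ and $\chi''(\zeta)\ge\eta m/4$ for $|\zeta|\le\zeta_0$.

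The tilted numbers $p_l(\zeta)=p_le^{l\zeta-\chi(\zeta)}$ are the coefficients in (8) for the weights $\tau_i(\zeta)$. By (9), their Fourier transform has modulus at most $\exp\{-\chi''(\zeta)(1-\cos\theta)\}$. In particular $|p_l(\zeta)|\le1$.

If $\chi'(-\zeta_0)\le l\le\chi'(\zeta_0)$, choose $\zeta$ with $\chi'(\zeta)=l$. Near $\theta=0$ the transform equals

$$\exp\{il\theta-\tfrac12\chi''(\zeta)\theta^2+O(m|\theta|^3)\}.$$

Apply Fourier inversion, rescale $\theta$ by $\chi''(\zeta)^{1/2}$, and use the bound on the modulus for domination. This gives $\{2\pi\chi''(\zeta)\}^{1/2}p_l(\zeta)\to1$ as $m\to\infty$, uniformly. Thus $p_l>0$ for all these $l$.

If $l>\chi'(\zeta_0)$, then $|p_l|\le\exp\{\chi(\zeta_0)-l\zeta_0\}$, and

$$\chi(\zeta_0)-\zeta_0\chi'(\zeta_0)=-\int_0^{\zeta_0}\zeta\chi''(\zeta)\,d\zeta\le-\eta m\zeta_0^2/8 .$$

So the sum of these $|p_l|$ is exponentially small. The same argument with $-\zeta_0$ covers $l<\chi'(-\zeta_0)$. □

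The next lemma is the construction of Sacks and Ylvisaker (1978), in the form we need. Let $\mathcal P$ be the linear span of $1$ and the functions $v^{r/d}$, $r\in\mathcal R$, on $[0,\infty)$.

**Lemma 4.** *The minimum in (4) is attained by a continuous, compactly supported $\tau$ with $\int\tau^2=1$. There are a continuous, compactly supported $f$ and a $P\in\mathcal P$ such that*

$$|f(v)-P(v)|\le v^\alpha,\qquad\kappa=f(0)-\|f\|_2 .$$

*For $\mathcal R=\emptyset$, $\kappa$ has the value given in Theorem K1.*

*Proof.* The function $P\mapsto P(0)-\frac12\int(|P(v)|-v^\alpha)_+^2dv$ is differentiable on $\mathcal P$ and tends to $-\infty$ at infinity. Let $P^*$ be a maximizer, and put $K=\mathrm{sgn}(P^*)(|P^*|-v^\alpha)_+$. Then $K$ is continuous with compact support, and $\int KQ=Q(0)$ for all $Q\in\mathcal P$.

With $\lambda=\int K^2$, define

$$\tau(v)=\lambda^{-1}K(v/\lambda),\qquad f(v)=\lambda^\alpha K(v/\lambda),\qquad P(v)=\lambda^\alpha P^*(v/\lambda).$$

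Then $\tau$ is admissible in (4), $\int\tau^2=1$, and $|f-P|\le v^\alpha$. Every admissible $\tau'$ satisfies

$$\int|\tau'|v^\alpha dv\ge\int\tau'(P-f)\ge f(0)-\|f\|_2,$$

and both inequalities are equalities for $\tau'=\tau$.

If $\mathcal R=\emptyset$, then $\tau=a\{1-(v/b)^\alpha\}_+$. The equations $\int\tau=\int\tau^2=1$ give $a=(1+2\alpha)/(2\alpha)$ and $b=(2+2\alpha)/(1+2\alpha)$. Hence $\kappa=b^\alpha/(1+2\alpha)$. The inequality $\kappa<1/(1+\alpha)$ is equivalent to $(1+1/x)^x>2$ for $x=1+1/\alpha$, which holds since $x>1$. □

Note that $a>1$. Ordinary thinning cannot implement the optimal weights, even when they are nonnegative.

In the remaining sections we use the rescaled distance $v(y)=cny^d/k$. Let $\nu_n$ be $n/k$ times the law of $v(Y)$. By condition 1 and (3),

$$\nu_n[0,v]\to v\quad(v\ge0),\qquad Ly^s=\{t+o(1)\}k^{-1/2}v(y)^\alpha,\tag{10}$$

where the $o(1)$ does not depend on $y$. We also use the standard fact that the squared total variation distance between Poisson processes with intensities $\lambda_1,\lambda_2$ is at most $\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$.

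## 8. Proofs of Theorems N3, K1 and K2: Errors of the Two Samplers

*The NN sampler.* Let $\mathcal R=\emptyset$. As $u\to0$, uniformly over $\mathcal G$,

$$|d\bar G_u/dG_0-1|\le L\,E[Y^s\mid F(Y)\le u]\sim L(u/c)^\alpha/(1+\alpha).$$

Since $nU/k\to1$ in probability, (6) gives $\limsup\delta^{NN}_{n,k}\le\Psi(t/(1+\alpha))$.

For the reverse inequality, take $0<t'<t$ and a smooth nonzero $\psi$ with $|\psi|\le1$ and $\int\psi=0$. For large $n$, the densities

$$g^*(z|y)=1+t'k^{-1/2}\min\{v(y),2\}^\alpha\psi(z)$$

belong to the model. The statistic $k^{-1/2}\sum\psi(S_i)/\|\psi\|_2$ is asymptotically $N(0,1)$ under $G_0^k$. For the NN sample, conditioning on $U$ shows that it is asymptotically $N(t'\|\psi\|_2/(1+\alpha),1)$. Letting $t'\to t$ and $\|\psi\|_2\to1$ proves the first assertion of Theorem N3.

*The kernel sampler.* Assume the hypotheses of Theorem K1 or K2. All estimates below are uniform over $\mathcal G$. Fix $0<\epsilon<1$, take $\tau$ from Lemma 4, and put $\tau_\epsilon(v)=(1-\epsilon)\tau((1-\epsilon)^3v)$. Then

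$$(1-\epsilon)\int\tau_\epsilon>1,\qquad\int\tau_\epsilon(1-\tau_\epsilon)>0,\qquad\frac{\int|\tau_\epsilon|v^\alpha dv}{\int\tau_\epsilon}=(1-\epsilon)^{-3\alpha}\kappa.\tag{11}$$

Let $[0,R]$ contain the support of $\tau_\epsilon$. On this interval, add to $\tau_\epsilon$ a linear combination of the $v^{r/d}$ so that the resulting function $\tau_n$ satisfies

$$\int_0^R\tau_n(v)v^{r/d}d\nu_n(v)=0,\qquad r\in\mathcal R.\tag{12}$$

By (10), the Gram matrix of these powers converges to a nonsingular matrix, and the moments to be corrected tend to zero. So $\tau_n\to\tau_\epsilon$ uniformly.

Divide $[0,1]^q$ into $M$ equal cubes $I_j$ of side $w=M^{-1/q}$, with $k/M\sim(\log k)^2$. The sampler has three steps.

(i) Take the first $n^*$ observations, where $n^*$ is Poisson with mean $(1-\epsilon)n$. Keep those with $v(Y_i)\le R$.

(ii) In each cube $I_j$, apply signed thinning to the weights $\tau_n(v(Y_i))$ of the kept observations with $Z_i\in I_j$. This gives a number $N_j$. Retain $N_j$ of these responses, chosen uniformly at random.

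(iii) Return $k$ of the retained responses, chosen and ordered at random.

If there are too few observations at any step, return a fixed vector.

Since $P(n^*>n)\to0$, we may regard the pairs $(v(Y_i),Z_i)$ from step (i) as a Poisson process with intensity

$$(1-\epsilon)k\,\ell(v,z)\,\nu_n(dv)\,G_0(dz),\qquad v\le R,$$

where $\ell=g^*/g_0$. By conditions 2 and 3, $\ell=1+o(1)$ and $\|\ell(v,\cdot)\|_\gamma=O(1)$.

Let $\ell_j(v)$ be the $G_0$–average of $\ell(v,\cdot)$ over $I_j$. We claim that

$$\sup_{v\le R}\ \max_j\ \sup_{z\in I_j}|\ell(v,z)-\ell_j(v)|=o(k^{-1/2}).\tag{13}$$

Since $\gamma>q/2$, we have $w^\gamma=o(k^{-1/2})$. If $q=1$, the left side of (13) is $O(w^{\min(\gamma,1)})$, which suffices. If $q\ge2$, then $\gamma>1$ and $\mathcal R=\emptyset$, so $\ell-1=O(k^{-1/2})$ by (10). Apply the interpolation inequality $\|\nabla h\|_\infty\le C\|h\|_\infty^{1-1/\gamma}\|h\|_\gamma^{1/\gamma}$ to $h=\ell(v,\cdot)-1$. It bounds the left side of (13) by $Ck^{-1/2}(w^\gamma\sqrt k)^{1/\gamma}$, and the claim follows.

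By (13), replacing $\ell$ by $\ell_j$ on each $I_j$ changes the law of the process by $o(1)$. After this replacement the cubes are independent. Within $I_j$, the responses are iid from $G_0(\cdot|I_j)$, independently of the distances.

By (10) and (11), Lemma 3 applies in every cube, with fixed $A$ and $\eta$ and with $\lambda$ of order $(\log k)^2$. The errors sum to $o(1)$ over the $M\le k$ cubes. Hence the retained responses are within $o(1)$ of a Poisson process with intensity $k'Q$, where

$$k'=(1-\epsilon)k\int_0^R\tau_nd\nu_n,\qquad\frac{dQ}{dG_0}=\frac{\int_0^R\tau_n\ell_j\,d\nu_n}{\int_0^R\tau_n\,d\nu_n}\quad\text{on }I_j .$$

For large $n$, $Q$ is a probability measure, because $\ell_j=1+o(1)$ and $\sum_jG_0(I_j)\ell_j=1$. By (11), $\lim k'/k>1$, so this process has at least $k$ points with probability tending to one. The output is therefore within $o(1)$ of $Q^k$.

Finally, average condition 3 over $I_j$ and use (12) to remove the terms $y^r$. With (10) and (11), this gives

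$$\sqrt k\,|dQ/dG_0-1|\le(1-\epsilon)^{-3\alpha}\kappa t+o(1).$$

Apply (6) and let $\epsilon\to0$. We obtain $\limsup\delta_{n,k}\le\Psi(\kappa t)$.

## 9. Proofs of Theorems N3, K1 and K2: Conclusion

It remains to bound $\delta_{n,k}$ from below. We use a prior with independent random signs, as is customary in minimax theory, and test whether the output is as strongly correlated with the signs as a true sample would be. There are two cases.

*Case N (Theorem N3).* Let $f(v)=(1-v^\alpha)_+$. Choose $M$ with $M/k\to\infty$ and $M^{\gamma/q}=o(\sqrt k)$. This is possible because $\gamma<q/2$.

*Case K (Theorems K1 and K2).* Take $f$ from Lemma 4, and $M\sim\log k$.

In both cases $M$ is the $q$th power of an integer. Fix $0<t'<t$ and a smooth $\psi$, compactly supported in $(0,1)^q$, with $0\le\psi\le1$. Write $\bar\psi=\int\psi$. Divide $[0,1]^q$ into $M$ equal cubes $I_j$, and let $\psi_j$ be the copy of $\psi$ on $I_j$ obtained by rescaling its argument.

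For independent fair signs $\sigma_1,\dots,\sigma_M$, put

$$\psi_\sigma=\sum_j\sigma_j\psi_j,\qquad m_\sigma=\int\psi_\sigma,\qquad a(x)=t'k^{-1/2}f\big(v(\rho(x,x_0))\big),$$

$$g_\sigma(z|x)=1+a(x)\{\psi_\sigma(z)-m_\sigma\}.$$

The perturbation has Hölder norm $O(k^{-1/2}M^{\gamma/q})=o(1)$, so condition 2 holds for large $n$. With probability tending to one, $|m_\sigma|\le M^{-1/4}$. On this event condition 3 holds for large $n$, by (10), the inequality $t'<t$, and the bound $|f-P|\le v^\alpha$ (with $P=1$ in Case N). The coefficients $\beta_r$ are $O(k^{-1/2}(n/k)^{r/d})=o(1)$, since $r<s$.

*Reduction to Poisson processes.* Let $S$ be a sampler with maximal error $\delta$. Put $n_1=n+n^{2/3}$ and $k_1=k-k^{2/3}$. From a Poisson sample of mean size $n_1$, take $n$ points and apply $S$. Then keep a Poisson number of the outputs, with mean $k_1$. Both steps are possible with probability tending to one.

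Deleting $m_\sigma$ from the intensities of the data and of the target changes their laws by $O(|m_\sigma|)$. We thus obtain a randomized map from a Poisson process $\Pi$, with intensity

$$n_1\{1+a(x)\psi_\sigma(z)\}\,\mu(dx)\,dz,$$

to a point process $\Pi'$ on $[0,1]^q$. Let $P_2$ be the resulting joint law of $(\sigma,\Pi,\Pi')$. Let $P_1$ be the law under which, given $\sigma$, $\Pi'$ is Poisson with intensity $k_1\{1+a(x_0)\psi_\sigma\}$. The laws of $(\sigma,\Pi')$ under $P_1$ and $P_2$ differ by at most $\delta+o(1)$.

*The posterior.* Under $P_2$, given $\Pi$ and $\Pi'$, the $\sigma_j$ are independent with means $\tanh\Lambda_j$, where

$$\Lambda_j=\sum_{(x,z)\in\Pi}\operatorname{artanh}\{a(x)\psi_j(z)\}-\frac{n_1\bar\psi}{M}\int a\,d\mu.\tag{14}$$

The $\Lambda_j$ are iid. Given $\sigma_j$, the variable $\Lambda_j$ is a shifted compound Poisson variable. By (10), its mean is $O(1/M)$, its variance is $\{t'^2\|f\|_2^2\|\psi\|_2^2+o(1)\}/M$, and its fourth cumulant is $O(1/(kM))$. Hence $ME\Lambda_1^4\to0$, and Chebyshev's inequality gives

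$$\sum_j\Lambda_j^2\to t'^2\|f\|_2^2\|\psi\|_2^2\quad\text{in probability.}\tag{15}$$

*The test.* Let $N_j$ be the number of points of $\Pi'$ in $I_j$. Put $T=\sum_j\sigma_je_j$, where

$$e_j=k^{-1/2}1(N_j\ge1)\ \ \text{in Case N},\qquad e_j=k^{-1/2}(N_j-k_1/M)\ \ \text{in Case K}.$$

Under $P_1$ the pairs $(\sigma_j,N_j)$ are iid. Given $\sigma_j$, $N_j$ is Poisson with mean $\lambda\{1+\sigma_ja(x_0)\bar\psi\}$, where $\lambda=k_1/M$. In Case N we have $\lambda\to0$ and

$$E\,\sigma_j1(N_j\ge1)=e^{-\lambda}\sinh\{\lambda a(x_0)\bar\psi\}.$$

In both cases, therefore,

$$ET\to\mu_1:=t'\bar\psi f(0),\qquad\sum_jEe_j^2\to1,\qquad\sum_jEe_j^4\to0 .$$

By Lyapunov's theorem, $T$ is asymptotically $N(\mu_1,1)$ under $P_1$. If $\eta_n\to0$ slowly enough, the event

$$H_n=\Big\{\Big|\sum_je_j^2-1\Big|\le\eta_n,\ \max_j|e_j|\le\eta_n\Big\}$$

satisfies $P_1(H_n)\to1$.

Under $P_2$, condition on $\Pi$ and $\Pi'$. Then $T$ is a sum of independent terms with mean $\sum e_j\tanh\Lambda_j$. On $H_n$ these terms are bounded by $\eta_n$, and by (15) the variance $\sum e_j^2(1-\tanh^2\Lambda_j)$ is $1+o_p(1)$.

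We claim that on $H_n$ the conditional mean is at most $\mu_2+o_p(1)$, where

$$\mu_2=t'\int f\ \ \text{in Case N},\qquad\mu_2=t'\|f\|_2\ \ \text{in Case K}.$$

In Case K this follows from (15) and the Cauchy–Schwarz inequality. In Case N we have $a\ge0$ and $0\le e_j\le k^{-1/2}$. So (14) and (10) give

$$\sum_je_j\tanh\Lambda_j\le k^{-1/2}\sum_j\Lambda_j^+\le k^{-1/2}\sum_{(x,z)\in\Pi}\operatorname{artanh}a(x)\to t'\int f$$

in probability. This proves the claim.

Put $x^*=(\mu_1+\mu_2)/2$. The Berry–Esseen inequality, applied conditionally, yields

$$P_2(H_n,\ T>x^*)\le1-\Phi(x^*-\mu_2)+o(1),$$

whereas $P_1(H_n,\ T>x^*)\to\Phi(\mu_1-x^*)$. This event depends only on $(\sigma,\Pi')$, and the error terms do not depend on the sampler. Hence

$$\liminf\delta_{n,k}\ge\Psi(\mu_1-\mu_2).$$

Now let $t'\to t$ and $\bar\psi\to1$. In Case N, $\mu_1-\mu_2\to t\{1-\alpha/(1+\alpha)\}=t/(1+\alpha)$. In Case K, $\mu_1-\mu_2\to t\{f(0)-\|f\|_2\}=\kappa t$ by Lemma 4. These bounds match those of Section 8, and Theorems N3, K1 and K2 are proved. □
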